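# Neural Collapse Under CE Loss: Asymptotic Optimality of Training in Every Feature Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Neural Collapse (NC), the last-layer features and classifiers of a trained network sit at the vertices of a regular simplex. A simplex with $C$ vertices needs $C-1$ dimensions, so this cannot describe training when the classes far outnumber the feature dimension $P$. We determine the outcome of training as $C\to\infty$, uniformly over all $P\ge1$, for cross-entropy (CE) loss with weight decay, free biases and unconstrained features. There are three contributions. (I) We decompose the loss exactly into a packing energy and three nonnegative terms, which vanish at every critical point. (II) We prove that gradient flow from almost every initialization is asymptotically globally optimal: its limiting loss matches an explicit lower bound up to $o(\min\{P,\log C\})$. This includes exponentially many classes and fixed dimension. (III) We identify the geometry that training selects. In high dimension, the class-means form an asymptotic equinorm tight frame, and the classifier's confidence has a phase transition at an explicit value of $(\log C)/P$. In fixed dimension, the class-means become Gaussian.

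## 1 Introduction

The last layer of a classifier must arrange $C$ classes in a feature space of dimension $P$. A basic question about training is which arrangement it finds, and whether that arrangement is as good as possible.

We consider $N$ examples in each class. The $i$-th example of class $c$ has last-layer features $h_{i,c}\in\mathbb R^P$. Class $c$ has a classifier $w_c\in\mathbb R^P$, which is the $c$-th row of $W$, and a bias $b_c$. The predicted distribution is $p_{i,c}=\operatorname{softmax}(Wh_{i,c}+b)$, and
$$\mathrm{CE}=-\operatorname{Ave}_{i,c}\log p_{i,c}(c),$$
where $\operatorname{Ave}$ denotes the uniform average.

### 1.1 Neural Collapse

Let $\mu_c=\operatorname{Ave}_ih_{i,c}$ and $\mu_G=\operatorname{Ave}_c\mu_c$. Let $\Sigma_W$ and $\Sigma_B$ be the within-class and between-class covariances. Papyan, Han and Donoho (2020) observed four behaviors late in training:

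- **(NC1)** The features of each class concentrate at their class-mean.
- **(NC2)** The centered class-means approach a regular simplex, which is equinorm, equiangular and a tight frame for its span.
- **(NC3)** The classifiers align with the centered class-means.
- **(NC4)** Predictions agree with the nearest-class-mean rule.

Han, Papyan and Donoho (2022) derived these behaviors from a renormalized gradient flow for the MSE loss. For CE loss with weight decay, Zhu et al. (2021) showed that every critical point is a global minimizer or a strict saddle. Both works treat the features as free variables and take $P>C$.

### 1.2 Classification with many classes

Language modeling, retrieval and face recognition all have $C\gg P$. The class-means then compete for space, as in a packing problem. Packing problems are known for their many local optima, so a description of the global minimizer says little about what training finds.

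We study the unconstrained features model (Mixon et al., 2020; Fang et al., 2021):
$$\mathcal L(W,H,b)=\mathrm{CE}+\frac\lambda2\Big(\operatorname{Ave}_c|w_c|^2+\operatorname{Ave}_{i,c}|h_{i,c}|^2\Big),\qquad 0<\lambda<1.\tag{1}$$
Unequal penalties on $W$ and $H$ reduce to equal ones by rescaling. All variables are trained jointly:
$$\frac{d}{dt}(W,H,b)=-\Gamma\,\nabla\mathcal L(W,H,b).\tag{2}$$
Here $\Gamma$ is any fixed positive-definite matrix. It can encode different learning rates, or a fixed nonsingular tangent kernel that couples the examples. We call a critical point *stable* if its Hessian is positive-semidefinite.

### 1.3 Contributions

- We give an exact *decomposition of the CE loss* and show that every critical point lies on an associated *central path*. (Section 2)
- We prove that *every stable critical point is asymptotically globally optimal*, with no relation assumed between $C$ and $P$, and we compute its loss. (Section 3)
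- We determine the *limiting geometry* when the number of classes is exponential in the dimension or larger. (Section 3.3)

## 2 Decomposition of CE loss

Han et al. (2022) split the MSE loss around the least-squares classifier. For CE loss, a matrix scaling plays that role. Write $K(x,y)=e^{-|x-y|^2/2}$.

**Proposition 1 (Sinkhorn, 1964).** *For any $x_1,\dots,x_C\in\mathbb R^P$, there are unique $a_1,\dots,a_C>0$ such that the symmetric matrix*
$$Q_{cj}=a_ca_jK(x_c,x_j)\tag{3}$$
*is doubly stochastic.*

**Theorem 1 (Decomposition of CE Loss; Proof in Appendix A).** *Let $x_c=(w_c+\mu_c)/2$ and $e_c=(w_c-\mu_c)/2$, and define $Q$ by (3). Then $\mathcal L=\mathcal L_{\rm pack}+\mathcal L_{\rm NC1}+\mathcal L_{\rm NC3}+\mathcal L^\perp$, where*
$$\begin{aligned}
\mathcal L_{\rm pack}&=\operatorname{Ave}_c\big(-\log Q_{cc}+\lambda|x_c|^2\big),&\mathcal L_{\rm NC1}&=\tfrac\lambda2\operatorname{tr}\Sigma_W,\\
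\mathcal L_{\rm NC3}&=\lambda\operatorname{Ave}_c|e_c|^2+\tfrac1{2C}\textstyle\sum_{c,j}Q_{cj}|e_c-e_j|^2,\quad&\mathcal L^\perp&=\operatorname{Ave}_{i,c}\mathrm{KL}(Q_{c\cdot}\,\|\,p_{i,c}).
\end{aligned}$$

The first term balances repulsion between classes against attraction to the origin. The other three are nonnegative. Borrowing the name from Han et al., we call their common zero set the *central path*:
$$\mathcal P=\big\{h_{i,c}=w_c=x_c,\quad b_c=\log a_c-\tfrac12|x_c|^2+\text{const}\big\}.$$
On $\mathcal P$, the entry $Q_{cj}$ is the probability that the model assigns to class $j$ on an example of class $c$. The decision rule is
$$h\mapsto\arg\min_c\big(|h-\mu_c|^2-\log Q_{cc}\big).\tag{4}$$

**Theorem 2 (Convergence to the Central Path; Proof in Appendix B).** *For all $C\ge2$ and $P,N\ge1$, every critical point of (1) lies on $\mathcal P$, has $\mu_G=0$, and satisfies*
$$\textstyle\sum_jQ_{cj}x_j=r\,x_c,\qquad r:=1-\lambda.\tag{5}$$
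*The flow (2) converges to a critical point from every initialization. The limit is stable for Lebesgue-almost every initialization.*

Thus (NC1) and (NC3) hold exactly in the limit, and (NC4) holds up to the offsets in (4). The arrangement of the class-means is still undetermined. For example, $x_1=\dots=x_C=0$ is a critical point, with the chance-level loss $\log C$.

## 3 Exact asymptotic analysis on the central path

The answer is expressed through one function of $s\ge0$:
$$\rho(s)=\min_{0<\theta\le1}\Big\{\theta s-\tfrac12\log\big(\theta(2-\theta)\big)\Big\}.\tag{6}$$
The minimizer $\theta(s)$ solves $s=(1-\theta)/(\theta(2-\theta))$, and $\rho'(s)=\theta(s)$. Hence $\rho$ is increasing, strictly concave and unbounded, with $\rho(0)=0$ and $\rho'(0)=1$. It is the cutoff rate of the power-constrained Gaussian channel at signal-to-noise ratio $4s$ (cf. Shannon, 1959).

Define
$$R=\frac{\log C}{P},\qquad s_\lambda=\frac{1-\lambda}{\lambda(2-\lambda)},\qquad R_\lambda=\rho(s_\lambda)=\frac{1-\lambda}{2-\lambda}+\frac12\log\frac1{\lambda(2-\lambda)},$$
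and
$$\bar s=\rho^{-1}\big(\min\{R,R_\lambda\}\big),\qquad \mathcal L^\circ=P\big[(R-R_\lambda)_++\lambda\bar s\big].$$

**Theorem 3 (Optimality of Training in Every Dimension; Proof in Appendix D).** *Fix $\lambda\in(0,1)$. Then $\mathcal L\ge\mathcal L^\circ$ everywhere. Moreover, there is a function $\eta_\lambda(C)$, tending to zero as $C\to\infty$, such that for all $P,N\ge1$ every stable critical point satisfies*
$$\big|\mathrm{CE}-P(R-R_\lambda)_+\big|+\big|\operatorname{Ave}_c|\mu_c|^2-P\bar s\big|\le\eta_\lambda(C)\min\{P,\log C\}.$$
*Consequently, from almost every initialization, the flow (2) satisfies*
$$\mathcal L^\circ\le\min\mathcal L\le\lim_{t\to\infty}\mathcal L\le\mathcal L^\circ+\eta_\lambda(C)\min\{P,\log C\}.$$

We have $\mathcal L^\circ\ge\lambda\log C$. The gain over chance, $\log C-\mathcal L^\circ=P(\rho(\bar s)-\lambda\bar s)$, is of order $\min\{P,\log C\}$. So both the loss and the gain over chance are optimal up to a factor $1+o(1)$.

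Three assumptions deserve comment.

**(A1) Unconstrained features.** The theorem concerns (1). By the chain rule, its statement about stable critical points also holds when $H$ is produced by a smooth network whose Jacobian is surjective at that point. We do not prove that training a network preserves surjectivity.

**(A2) Balanced classes and unpenalized biases.** These make the matrix of predictions doubly stochastic at critical points, which Theorem 2 uses.

**(A3) Fixed weight decay.** The limit $C\to\infty$ is taken with $\lambda$ fixed. We give no rate for $\eta_\lambda$ and no bound on the training time.

The proof plays two inequalities against each other. Stability forces the competitors of each class to be spread out. Positive-definiteness of $K$ limits how spread out they can be. The two bounds meet, and their near-equality determines the loss.

### 3.1 Stability of a single class

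Define
$$\omega(x,y)=(P-1)\,x\cdot y-|x|^2|y|^2+(x\cdot y)^2.$$
The spherical Laplacian of $e^{x\cdot y}$ in the direction of $x$ equals $-\omega(x,y)e^{x\cdot y}$.

**Lemma 1 (Stability; Proof in Appendix C.1).** *At a stable critical point, let $V_c$ be the covariance of $x_j$ when $j$ is drawn from $Q_{c\cdot}$. For every class $c$,*
$$V_c\succeq(r-Q_{cc})I-\lambda^2Q_{cc}\,x_cx_c^\top,\tag{7}$$
$$\textstyle\sum_{j\ne c}Q_{cj}\,\omega(x_c,x_j)\le0.\tag{8}$$

### 3.2 Positive-definiteness on the central path

We encode the whole configuration in one function $u\in L^2(\mathbb R^P)$:
$$k_x(z)=(2\pi)^{-P/4}e^{-|z-2x|^2/4},\qquad u=C^{-1/2}\textstyle\sum_ca_ck_{x_c}.$$
Since $\langle k_x,k_y\rangle=K(x,y)$, equation (3) gives
$$\|u\|=1,\qquad\langle u,k_{x_c}\rangle=(CQ_{cc})^{-1/2}.\tag{9}$$

We use the following notation from here on.

- $\mathbb E$ and $\Pr$ refer to a random pair $(c,j)$ with law $Q_{cj}/C$. Both indices are uniform. We write $x=x_c$ and $y=x_j$.
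- $m=\operatorname{Ave}_c|x_c|^2$, and $\sigma_1,\dots,\sigma_P$ are the eigenvalues of $\Sigma_B$.
- $g$ is the square root of the $\mathcal N(0,\frac{2-\lambda}{\lambda}I)$ density.
- For $P\ge3$, $T_t$ is the heat semigroup in the angular variable. It multiplies spherical harmonics of degree $d$ by $e^{-td(d+P-2)}$.

**Lemma 2 (Positivity; Proof in Appendix C.2).** *At every critical point:*

1. $CQ_{cc}\ge1$ *for all $c$, and* $\sum_cQ_{cc}\langle f,k_{x_c}\rangle^2\le\|f\|^2$ *for all* $f\in L^2$.
2. $\log C-\mathrm{CE}\le\sum_p\rho(\sigma_p)\le P\rho(m/P)$.
3. $1-\langle u,g\rangle^2\le r(Ps_\lambda-m)$. *In particular,* $m\le Ps_\lambda$.
4. $\mathbb E(|x|^2-|y|^2)^2\le4m+2P$.

*Moreover, for $P\ge3$, $t\ge0$ and arbitrary $x,y\in\mathbb R^P$,*
$$\langle T_tk_y,k_x\rangle\ge K(x,y)\,e^{-t\omega(x,y)-t^2M(x,y)},\qquad M(x,y)=\tfrac12|x||y|\big(P+2|x||y|\big)^2.\tag{10}$$

In high dimension these facts combine as follows. Since $\langle T_tu,u\rangle\le1$, inequality (10) makes large negative values of $\omega$ rare. By (8), large positive values are then rare as well, off the diagonal. It follows that angular smoothing preserves a non-negligible part of $\langle u,k_{x_c}\rangle$. That part must come from harmonics of degree $o(P)$, and there are only $e^{o(P)}$ of these. This bounds $\langle u,k_{x_c}\rangle$ from above, and by (9) it bounds the loss of class $c$.

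### 3.3 Geometry of the class-means

**Theorem 4 (High Dimension; Proof in Appendix D.2).** *Consider stable critical points with $\lambda$ fixed, $P\to\infty$ and $R\to R_\infty\in(0,\infty]$. Evaluate $\bar s$ at $R_\infty$, and put $\bar\theta=\theta(\bar s)$.*

1. *The class-means become equinorm, form a tight frame, and are orthogonal on average:*
$$\operatorname{Ave}_c\big||\mu_c|^2/P-\bar s\big|\to0,\qquad\operatorname{Ave}_p|\sigma_p-\bar s|\to0,\qquad\operatorname{Ave}_{c,j}(\mu_c\cdot\mu_j/P)^2\to0.$$
2. *The probability assigned to the correct class satisfies*
$$\operatorname{Ave}_c\big|Q_{cc}-(1-\lambda/\bar\theta)\big|\to0.$$
*The limit $1-\lambda/\bar\theta$ is positive exactly when $R_\infty<R_\lambda$. In that case the training error tends to zero.*
3. *Conditionally on $j\ne c$, the cosine between $\mu_c$ and $\mu_j$ tends in probability to $1-\bar\theta$.*

The dimension $P=(\log C)/R_\lambda$ is therefore a sharp threshold. Above it, the trained model gives the correct class a probability of order one. Below it, that probability vanishes and the CE loss is at least of order $P$, even at a global minimizer of (1).

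**Theorem 5 (Fixed Dimension; Proof in Appendix D.3).** *Consider stable critical points with $\lambda$ and $P$ fixed and $C\to\infty$. The empirical distribution of the class-means converges to $\mathcal N(0,s_\lambda I)$, weakly and in second moment. Furthermore,*
$$\mathcal L=\log C-\frac P2\log\frac1{\lambda(2-\lambda)}+o(1),$$
*and the training error tends to one.*

In this regime the class-means are not equinorm, although (NC1) and (NC3) remain exact.

## 4 Related Works

**Neural Collapse.** The closest landscape result is that of Zhu et al. (2021), which gives exact optimality for $P>C$. For more classes, Lu and Steinerberger (2022) obtained the uniform distribution on the sphere as the large-$C$ optimum of a normalized model. Jiang et al. (2024) described zero-temperature minimizers of the normalized model as softmax codes. Alcala et al. (2026) characterized those codes for $P+2\le C\le2P$. These three works concern global minimizers. Liu et al. (2023) and Gao et al. (2023) proposed hyperspherical uniformity and Grassmannian frames as replacements for the simplex. Jiang et al. report that weight decay gives unequal norms when there are many classes, which is consistent with Theorem 5. We know of no earlier optimality guarantee for the limit of training when $P=O(\log C)$.

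Jacot et al. (2025) and Súkeník et al. (2025) address the complementary problem of removing the unconstrained features assumption.

**Energies and entropic transport.** The first part of $\mathcal L_{\rm pack}$ is, up to sign and normalization, the Sinkhorn negentropy of Feydy et al. (2019), who represent it by a kernel norm. The function $\rho$ is a special case of the Gaussian entropic transport formula of Janati et al. (2020). Cohn and de Courcy-Ireland (2018) used positive-definiteness to show that random lattices asymptotically minimize sufficiently wide Gaussian energies in high dimension. Theorem 3 has a similar flavor, but it applies to every stable configuration.

**Techniques.** Summing second-order conditions over coordinate directions is the method of Mei et al. (2017) for low-rank semidefinite programs. A related Laplacian test appears in Balagué et al. (2013). Here that step alone settles only the easy range $\log C=o(P)$. Our lower-tail bound on $\omega$ is an angular analogue of the Gaussian tail bound of Banaszczyk (1993). The proof of Theorem 2 uses the familiar nonnegativity of entropy production in a Markov chain.

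## 5 Conclusion

With unconstrained features, CE training remains asymptotically optimal when there is no room for a simplex. Variability collapse and self-duality hold in every dimension. With exponentially many classes, the simplex gives way to an asymptotic tight frame, and in fixed dimension it gives way to a Gaussian cloud. One explicit function gives the loss throughout. Convergence times, imbalanced classes and end-to-end training are not addressed here.

# Appendix

## A Theorem 1

Let $\operatorname{Ent}$ denote Shannon entropy. For the logits $z=Wh_{i,c}+b$,
$$-\log p_{i,c}(c)=\mathrm{KL}(Q_{c\cdot}\|p_{i,c})+\operatorname{Ent}(Q_{c\cdot})+\textstyle\sum_jQ_{cj}(z_j-z_c).$$
Average over $i$ and $c$. By (3),
$$\operatorname{Ave}_c\operatorname{Ent}(Q_{c\cdot})=-\operatorname{Ave}_c\log Q_{cc}+\tfrac12\mathbb E|x_c-x_j|^2.\tag{11}$$
In the logit term the biases cancel, because $Q$ is doubly stochastic. By symmetry of $Q$, what remains is
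$$-\tfrac12\mathbb E\,(w_c-w_j)\cdot(\mu_c-\mu_j)=-\tfrac12\mathbb E|x_c-x_j|^2+\tfrac12\mathbb E|e_c-e_j|^2.$$
The penalty in (1) equals $\lambda\operatorname{Ave}_c(|x_c|^2+|e_c|^2)+\frac\lambda2\operatorname{tr}\Sigma_W$. Adding these expressions proves the theorem. ∎

## B Theorem 2

### B.1 Critical points

For fixed $W$ and $b$, all features of class $c$ are critical points of the same strictly convex function. Hence $h_{i,c}=\mu_c$. Put $q_{cj}=p_{i,c}(j)>0$. Stationarity in $b$, $H$ and $W$ gives
$$\sum_cq_{cj}=1,\qquad\lambda\mu_c=w_c-\sum_jq_{cj}w_j,\qquad\lambda w_j=\mu_j-\sum_cq_{cj}\mu_c.$$
Let $\delta_c=w_c-\mu_c$. Pair the third equation with $\delta_j$ and the second with $\delta_c$, sum, and subtract. Since $q$ is doubly stochastic,
$$\lambda\sum_c|\delta_c|^2=-\frac12\sum_{c,j}q_{cj}|\delta_c-\delta_j|^2+\sum_{c,j}q_{cj}(w_c\cdot\mu_j-w_j\cdot\mu_c).$$
The last parenthesis differs from $\log(q_{jc}/q_{cj})$ by a term of the form $\beta_j-\beta_c$, whose $q$-weighted sum is zero. The last sum is therefore
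$$\sum_{c,j}q_{cj}\log\frac{q_{jc}}{q_{cj}}\le\sum_{c,j}(q_{jc}-q_{cj})=0.$$
It follows that $\delta=0$. Equality must also hold in the last display, so $q$ is symmetric.

Now $w_c=\mu_c=x_c$, and the softmax formula gives
$$q_{cj}^2=q_{cj}q_{jc}=q_{cc}q_{jj}K(x_c,x_j)^2.$$
Thus $q=Q$, with $a_c=\sqrt{q_{cc}}$, and the point lies on $\mathcal P$. The stationarity equations become (5). Summing (5) over $c$ gives $\mu_G=0$.

We record some consequences. By (5) and (11),
$$\mathbb E\,x\cdot y=rm,\qquad\mathbb E|x-y|^2=2\lambda m,\qquad\mathcal L=\mathrm{CE}+\lambda m=\operatorname{Ave}_c\operatorname{Ent}(Q_{c\cdot}).\tag{12}$$
Since every $a_c\le1$, we have $|x_c-x_j|^2\le-2\log Q_{cj}$. With (5) and Jensen's inequality, this gives
$$\lambda^2|x_c|^2\le\textstyle\sum_jQ_{cj}|x_c-x_j|^2\le2\log C.\tag{13}$$

### B.2 Dynamics

On a sublevel set of $\mathcal L$, the penalty bounds $W$ and $H$. The CE term then bounds all differences $b_j-b_c$. In particular, $\mathcal L$ attains its minimum.

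The loss is invariant in the direction $v_0=(0,0,\mathbf 1)$, so the flow conserves $v_0^\top\Gamma^{-1}(W,H,b)$. Since $v_0^\top\Gamma^{-1}v_0>0$, every trajectory is bounded. A linear change of variables reduces (2) to $\Gamma=I$. Bounded gradient trajectories of a real-analytic function converge to critical points (Łojasiewicz, 1984).

Lee et al. (2019) prove the following. For a $C^1$ self-map of $\mathbb R^n$ with everywhere invertible derivative, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set. Apply this to the time-one map of the flow. Its derivative is everywhere invertible and equals $e^{-\nabla^2\mathcal L}$ at a critical point. Hence almost every limit is stable. ∎

## C Lemmas 1 and 2

### C.1 Proof of Lemma 1

Consider parameters of the form $h_{i,k}=w_k=x_k$ and $b_k=\alpha_k-|x_k|^2/2$. For these,
$$C\mathcal L=\sum_k\log\sum_j\exp\big(\alpha_j-\alpha_k-\tfrac12|x_k-x_j|^2\big)+\lambda\sum_k|x_k|^2.$$
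Fix a class $c$ and a unit vector $v$. Put
$$\varepsilon=1-Q_{cc},\qquad\gamma=\lambda\,v\cdot x_c,\qquad\xi_j=v\cdot(x_j-x_c).$$
By (5), $\sum_jQ_{cj}\xi_j=-\gamma$.

Move $x_c$ to $x_c+\tau v$ and $\alpha_c$ to $\alpha_c+\tau\gamma$. At a stable critical point, the second derivative along this curve is nonnegative.

In row $c$, the exponent with index $j\ne c$ has first derivative $\xi_j-\gamma$ and second derivative $-1$. In a row $k\ne c$, only the exponent with index $c$ moves, with derivatives $\xi_k+\gamma$ and $-1$. The second derivative of a log-sum-exp is the mean of the second derivatives plus the variance of the first derivatives. Bounding the variance by the second moment in the rows $k\neq c$, we get
$$\begin{aligned}0&\le\sum_{j\ne c}Q_{cj}\big[(\xi_j-\gamma)^2+(\xi_j+\gamma)^2\big]-(1+\varepsilon)^2\gamma^2-2\varepsilon+2\lambda\\&\le2\Big[\sum_jQ_{cj}\xi_j^2-\varepsilon\gamma^2-(\varepsilon-\lambda)\Big].\end{aligned}\tag{14}$$
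The second line uses $(1+\varepsilon)^2\ge4\varepsilon$. Since $v^\top V_cv=\sum_jQ_{cj}\xi_j^2-\gamma^2$, this is (7).

Inequality (8) is trivial if $x_c=0$. Otherwise, sum (7) over an orthonormal basis of $x_c^\perp$ and multiply by $|x_c|^2$:
$$\sum_{j\ne c}Q_{cj}\big(|x_c|^2|x_j|^2-(x_c\cdot x_j)^2\big)\ge(P-1)(r-Q_{cc})|x_c|^2=(P-1)\sum_{j\ne c}Q_{cj}\,x_c\cdot x_j.$$
The equality uses (5). ∎

### C.2 Proof of Lemma 2

Completing the square gives
$$k_x(z)k_y(z)=K(x,y)\,(2\pi)^{-P/2}e^{-|z-x-y|^2/2}.\tag{15}$$
Integrals against this product can thus be evaluated by setting $z=x+y+\xi$, with $\xi$ standard Gaussian.

**Part 1.** The first claim follows from (9) and Cauchy–Schwarz. The vectors $a_ck_{x_c}$ have Gram matrix $Q$, whose operator norm is one. This gives the second claim.

**Part 2.** Use an eigenbasis of $\Sigma_B$. For $\theta_p\in(0,1]$, let $f$ be the square root of the centered Gaussian density with independent coordinates of variance $(2-\theta_p)/\theta_p$. A Gaussian integral gives
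$$\langle f,k_x\rangle^2=\prod_p\sqrt{\theta_p(2-\theta_p)}\;e^{-\theta_px(p)^2}.\tag{16}$$
Part 1 and Jensen's inequality yield
$$\log C-\mathrm{CE}=\operatorname{Ave}_c\log(CQ_{cc})\le\sum_p\Big[\theta_p\sigma_p-\tfrac12\log\big(\theta_p(2-\theta_p)\big)\Big].$$
Minimize over each $\theta_p$, then use the concavity of $\rho$.

**Part 3.** Put $v=(2-\lambda)/\lambda$. The Gaussian Poincaré inequality states that $\operatorname{Var}_{g^2}(F)\le v\int|\nabla F|^2g^2$. Taking $F=u/g$ and integrating by parts,
$$1-\langle u,g\rangle^2\le v\int\Big|\nabla u+\frac{zu}{2v}\Big|^2=v\int|\nabla u|^2+\frac1{4v}\int|z|^2u^2-\frac P2.$$
By (15) and (12),
$$\int|\nabla u|^2=\frac{P-2\lambda m}4,\qquad\int|z|^2u^2=P+2(2-\lambda)m.$$
Substitution gives $r(Ps_\lambda-m)$.

**Part 4.** Let $G=2z\cdot\nabla+P$. Then $Gk_x=-(|z-x|^2-|x|^2-P)k_x$. By (15), the ratio $\langle Gk_x,Gk_y\rangle/K(x,y)$ is the mean of
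$$\big(|y+\xi|^2-|x|^2-P\big)\big(|x+\xi|^2-|y|^2-P\big),$$
which equals $-(|x|^2-|y|^2)^2+4x\cdot y+2P$. Therefore
$$0\le\|Gu\|^2=-\mathbb E(|x|^2-|y|^2)^2+4rm+2P.$$

**Inequality (10).** The case $x=0$ is immediate. The kernel $k_x(z)$ depends only on $|x|$, $|z|$ and $x\cdot z$. By the Funk–Hecke formula, the map $f\mapsto\langle f,k_\bullet\rangle$ preserves the degree of spherical harmonics. It therefore commutes with $T_t$ and with projections onto given degrees.

On the unit sphere, with Laplacian $\Delta$, put $\phi(n)=|x|\,n\cdot y$ and $\kappa=|x||y|$. Then
$$\langle T_tk_y,k_x\rangle=e^{-(|x|^2+|y|^2)/2}\,(e^{t\Delta}e^\phi)(x/|x|).$$
We have $\Delta\phi=-(P-1)\phi$ and $|\nabla\phi|^2=\kappa^2-\phi^2$. The function $\omega=\omega(|x|n,y)$ is thus
$$\omega=(P-1)\phi-\kappa^2+\phi^2=-\Delta\phi-|\nabla\phi|^2.$$
Differentiating, and using $|\phi|,|\nabla\phi|\le\kappa$,
$$\Delta\omega+2\nabla\phi\cdot\nabla\omega=-(P-1)(P-1+2\phi)\phi+2(P+2\phi)|\nabla\phi|^2\le\kappa(P+2\kappa)^2=2M.$$
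Hence $F=\exp(\phi-t\omega-t^2M)$ satisfies
$$\frac{\Delta F}{F}\ge-\omega-t(\Delta\omega+2\nabla\phi\cdot\nabla\omega)\ge-\omega-2tM=\frac{\partial_tF}{F}.$$
So $F$ is a subsolution of the heat equation with initial value $e^\phi$. The maximum principle gives $F\le e^{t\Delta}e^\phi$, which is (10). ∎

## D Theorems 3, 4 and 5

### D.1 A typical class in high dimension

Put
$$s_c=|x_c|^2/P,\qquad\ell_c=P^{-1}\log(CQ_{cc})\in[0,R].$$
By Lemma 2(3), $\mathbb Es_c\le s_\lambda$, so $s_c$ is bounded in probability. We write $o_p(1)$ for a quantity that tends to zero in probability under the law of $(c,j)$.

**Proposition 2.** *Along any sequence of stable critical points with $P\to\infty$, whatever the values of $C$:*

- (a) $|y|^2/P=s_c+o_p(1)$, *and* $\mathbf 1_{j\ne c}\big[x\cdot y/P-s_c(1-\theta(s_c))\big]=o_p(1)$.
- (b) $s_c\big[\lambda-(1-Q_{cc})\theta(s_c)\big]=o_p(1)$.
- (c) $Q_{cc}\ge(1-r^2)(s_\lambda-s_c)-o_p(1)$.
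- (d) $\ell_c\ge\rho(s_c)-o_p(1)$.

*Proof.* By Lemma 2(3) and 2(4),
$$\mathbb E(|x|^2-|y|^2)^2=O(P).\tag{17}$$
This gives the first half of (a). Set $t=P^{-3/2}$ and $\psi_c=\sqrt{CQ_{cc}}\,\langle T_tu,k_{x_c}\rangle$. By (10),
$$\psi_c\ge\sum_jQ_{cj}\,e^{-t\omega(x_c,x_j)-t^2M(x_c,x_j)},\qquad\operatorname{Ave}_c\psi_c=\langle T_tu,u\rangle\le1.\tag{18}$$

**Step 1: $\omega$ is small off the diagonal.** Fix $B>0$, and let constants depend on $B$ and $\lambda$. Define the events
$$A=\{|x|^2\le BP\},\qquad A'=A\cap\{|y|^2\le2BP\}.$$
On $A'$ we have $t^2M=O(1)$. So (18) gives $\mathbb E[e^{-t\omega};A']=O(1)$, and the negative part of $\omega$ satisfies $\mathbb E[\omega_-;A']=O(P^{3/2})$.

On $A\setminus A'$ we have $|y|^2-|x|^2\ge|y|^2/2\ge BP$. Therefore
$$|\omega|\le(1+B)P|y|^2\le\frac{2(1+B)}B\,(|y|^2-|x|^2)^2,$$
and (17) gives $\mathbb E[|\omega|;A\setminus A']=O(P)$.

The event $A$ depends only on $c$, so (8) implies $\mathbb E[\omega;A,\,j\ne c]\le0$. Consequently,
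$$\mathbb E[|\omega|;A,\,j\ne c]\le2\,\mathbb E[\omega_-;A]=O(P^{3/2}).$$
Since $\Pr(A)\ge1-s_\lambda/B$ and $B$ is arbitrary, $\mathbf 1_{j\ne c}\,t\omega$ is bounded in probability. So is $t^2M$.

**Step 2: proof of (a).** The definition of $\omega$ can be written as
$$(x\cdot y+P/2)^2=|x|^2|y|^2+P^2/4+\omega+x\cdot y.$$
On $\{j\ne c\}$, the last two terms are $P^2o_p(1)$. The negative square root would give $x\cdot y\le-|x||y|-P/2+P\,o_p(1)$, which Cauchy–Schwarz excludes with probability tending to one. Hence, on $\{j\ne c\}$,
$$x\cdot y/P=\sqrt{s_c^2+1/4}-1/2+o_p(1).$$
The equation defining $\theta$ gives $\sqrt{s^2+1/4}-1/2=s(1-\theta(s))$.

**Step 3: proof of (b).** By (a),
$$Z=(|x|^2-x\cdot y)/P-\mathbf 1_{j\ne c}\,s_c\theta(s_c)=o_p(1).$$
On $A$ we have $|Z|\le2B+\sqrt{B/P}\,|y|$, which has bounded second moment. Thus $\mathbb E[|Z|;A]\to0$ for every $B$, and so $\mathbb E[Z\mid c]=o_p(1)$. By (5), this conditional expectation is the left side of (b).

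**Step 4: proof of (c).** Sum (7) over $P-1$ orthonormal vectors orthogonal to $x_c$. Since $V_c\succeq0$,
$$(P-1)(r-Q_{cc})\le\operatorname{tr}V_c=\mathbb E[|y|^2\mid c]-r^2|x_c|^2.$$
By (17), the right side is $P[(1-r^2)s_c+o_p(1)]$. Now use $r=(1-r^2)s_\lambda$.

**Step 5: proof of (d).** Fix $\eta>0$. If $s_c<\eta$, then $\ell_c\ge0\ge\rho(s_c)-\eta$. It therefore suffices to treat the classes with $s_c\ge\eta$.

For these classes, (b) gives $1-Q_{cc}\ge\lambda-o_p(1)$. By Step 1, the event $\{j\ne c,\ t\omega+t^2M>\frac12\log P\}$ has conditional probability $o_p(1)$ given $c$. So (18) gives $\psi_c\ge(\lambda-o_p(1))P^{-1/2}$. In particular, $\psi_c\ge2/P$ outside a vanishing fraction of classes.

Let $\Pi$ be the orthogonal projection onto angular degrees at most $D=\lceil P^{3/4}\rceil$. Then $\|T_t(I-\Pi)u\|\le e^{-P^{1/4}}$, and Lemma 2(1) gives
$$\operatorname{Ave}_c\,CQ_{cc}\,\langle T_t(I-\Pi)u,k_{x_c}\rangle^2\le e^{-2P^{1/4}}.$$
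By Markov's inequality, the high degrees contribute at most $1/P$ to $\psi_c$, outside another vanishing fraction of classes. For the remaining classes,
$$1/P\le\sqrt{CQ_{cc}}\,\langle T_t\Pi u,k_{x_c}\rangle\le\sqrt{CQ_{cc}}\,\|\Pi k_{x_c}\|.\tag{19}$$

The spherical harmonics of degree at most $D$ span a space of dimension at most $(P+1)^D=e^{o(P)}$. With respect to the uniform probability measure $dn$, its reproducing kernel is bounded in absolute value by this dimension. The commutation property from Appendix C.2 then gives
$$\|\Pi k_{x_c}\|^2=\langle\Pi k_{x_c},k_{x_c}\rangle\le(P+1)^D\int e^{-Ps_c(1-n_1)}\,dn.$$
The coordinate $n_1$ has density at most $\sqrt P\,(1-n_1^2)^{(P-3)/2}$. Also,
$$s(1-n_1)-\tfrac12\log(1-n_1^2)\ge\rho(s).$$
This follows from (6) when $n_1\ge0$, and from $\rho(s)\le s$ when $n_1<0$. The integral is therefore at most $2\sqrt P\,e^{-(P-3)\rho(s_c)}$. Inserting this in (19) and taking logarithms proves (d). ∎

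### D.2 Proof of Theorem 4

Pass to a subsequence along which $(s_c,Q_{cc},\ell_c)$ converges in law to some $(s,q,\ell)$ in $[0,\infty)\times[0,1]\times[0,\infty]$. We will identify this limit uniquely.

Since $\ell_c=R+P^{-1}\log Q_{cc}$, we have $\ell\le R_\infty$, with equality on $\{q>0\}$. By Proposition 2, the following statements hold almost surely.

- By (b), either $s=0$ or $\theta(s)\ge\lambda$. So $s\le s_\lambda$. By (d), $\rho(s)\le\ell\le R_\infty$. Hence $s\le\bar s$.
- If $s<s_\lambda$, then (c) gives $q>0$, so $\ell=R_\infty$. If $s=s_\lambda$, then (d) gives $\ell\ge R_\lambda$. In both cases $\ell\ge\rho(\bar s)$.

Next, $\limsup m/P\le\bar s$. For $R_\infty<\infty$, this follows from $s\le\bar s$, because (13) bounds the $s_c$ uniformly. For $R_\infty=\infty$, it is Lemma 2(3). Fatou's lemma and Lemma 2(2) now give
$$\rho(\bar s)\le\mathbb E\ell\le\liminf\operatorname{Ave}_c\ell_c,\qquad\operatorname{Ave}_c\ell_c\le\operatorname{Ave}_p\rho(\sigma_p)\le\rho(m/P)\le\rho(\bar s)+o(1).$$
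Therefore $\ell=\rho(\bar s)$ almost surely, and
$$m/P\to\bar s,\qquad\frac{\log C-\mathrm{CE}}P=\operatorname{Ave}_c\ell_c\to\rho(\bar s),\qquad\operatorname{Ave}_p\rho(\sigma_p)\to\rho(\bar s).\tag{20}$$

If $R_\infty<\infty$, then $\mathbb Es=\bar s$, so $s=\bar s$. If $R_\infty=\infty$, then $\ell<R_\infty$ forces $s=s_\lambda=\bar s$. Since $\bar s>0$, part (b) gives $q=1-\lambda/\bar\theta$. The limit is thus unique, and convergence holds along the whole sequence.

*Part 1.* The nonnegative variables $s_c$ converge to $\bar s$ in probability, and their means converge to $\bar s$. So they converge in $L^1$.

The function $\sigma\mapsto\rho(\bar s)+\bar\theta(\sigma-\bar s)-\rho(\sigma)$ is convex and nonnegative, and it vanishes only at $\bar s$. Outside any neighborhood of $\bar s$, it is at least a positive multiple of $|\sigma-\bar s|$. By (20), its average over the eigenvalues tends to zero. Hence $\operatorname{Ave}_p|\sigma_p-\bar s|\to0$.

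In particular, $\max_p\sigma_p=o(P)$. So $\operatorname{Ave}_{c,j}(x_c\cdot x_j)^2=\sum_p\sigma_p^2\le m\max_p\sigma_p=o(P^2)$.

*Part 3.* This follows from (a), since $\Pr(j\ne c)\to\lambda/\bar\theta>0$.

*Part 2.* The limit of $Q_{cc}$ was found above, and $\bar\theta>\lambda$ exactly when $R_\infty<R_\lambda$. By (a), on $\{j\ne c\}$ we have $|x-y|^2/P=2\bar\theta\bar s+o_p(1)$. The off-diagonal entries of row $c$ with $|x_c-x_j|^2<\bar\theta\bar sP$ therefore have total mass $o_p(1)$. Every other off-diagonal entry is at most $e^{-\bar\theta\bar sP/2}$. Thus $\max_{j\ne c}Q_{cj}=o_p(1)$, and the training error vanishes when $q>0$. ∎

### D.3 Proof of Theorem 5

**Second moment.** Since $m\le Ps_\lambda$, the empirical laws of the $x_c$ are tight. Lemma 2(1) with $f=k_0$ gives $\operatorname{Ave}_cQ_{cc}e^{-|x_c|^2}\le1/C$. Hence $Q_{cc}(P+|x_c|^2)=o_p(1)$, and (7) gives $\operatorname{tr}V_c\ge Pr-o_p(1)$.

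These traces are nonnegative and have average $(1-r^2)m$. It follows that $\liminf m\ge Ps_\lambda$, so $m\to Ps_\lambda$.

Both $u$ and $g$ are positive unit vectors, so Lemma 2(3) gives $u\to g$ in $L^2$. By (9) and (16), uniformly over $x_c$ in bounded sets,
$$\log(CQ_{cc})=\lambda|x_c|^2-\tfrac P2\log\big(\lambda(2-\lambda)\big)+o(1).\tag{21}$$

**Limiting law.** Let $\pi$ be a subsequential limit of the empirical laws. Put $\nu_C=C^{-1/2}\sum_ca_c\delta_{x_c}$. By (9), $\nu_C$ converges vaguely to $\nu(dy)=\pi(dy)/\langle g,k_y\rangle$.

For every $x$ we have $\int K(x,y)\,\nu_C(dy)=\langle u,k_x\rangle\le1$. So $\nu_C$ gives mass at most $e^{1/2}$ to every unit ball, and the tails of this integral are uniformly small. Passing to the limit,
$$\int K(x,y)\,\nu(dy)=\langle g,k_x\rangle=\big(\lambda(2-\lambda)\big)^{P/4}e^{-\lambda|x|^2/2}.$$
Integrating in $x$ shows that $\nu$ is finite. Taking Fourier transforms shows that $\nu$ is proportional to $\mathcal N(0,(r/\lambda)I)$. Thus $\pi$ has density proportional to
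$$e^{-\lambda|y|^2/(2r)}\,e^{-\lambda|y|^2/2}=e^{-|y|^2/(2s_\lambda)}.$$

**Loss.** Since $\log(CQ_{cc})\ge0$, Fatou's lemma and (21) give $\liminf(\log C-\mathrm{CE})\ge PR_\lambda$. Lemma 2(2) gives the reverse bound. Therefore
$$\mathrm{CE}=\log C-PR_\lambda+o(1),\qquad m=Ps_\lambda+o(1),\tag{22}$$
which yields the formula for $\mathcal L$.

**Training error.** Fix $B>1$, and consider the classes with $1/B\le|x_c|\le B$. The limit law has full support, so each point $x_c/r$ is within a uniform $o(1)$ of some $x_j$. For that $j$, equations (3) and (21) give
$$\log\frac{Q_{cj}}{Q_{cc}}=\frac{\lambda^2|x_c|^2}{2r}+o(1)>0.$$
These classes are misclassified. Letting $B\to\infty$ completes the proof. ∎

### D.4 Proof of Theorem 3

**Lower bound.** A global minimizer exists and is a critical point. At that point, Lemma 2(2) and $\mathrm{CE}\ge0$ give
$$\mathcal L/P\ge(R-\rho(s))_++\lambda s,\qquad s=m/P.$$
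Since $\rho'=\theta$, the right side decreases on $[0,\bar s]$ and increases afterwards. Its minimum is $\mathcal L^\circ/P$.

**Asymptotics.** Suppose the uniform estimate fails. Then there is a sequence of stable critical points with $C\to\infty$ whose errors exceed a fixed multiple of $\min\{P,\log C\}$. After passing to a subsequence, one of three cases holds.

1. $P$ is constant. This contradicts (22).
2. $P\to\infty$ and $R\to R_\infty\in(0,\infty]$. Then $\min\{P,\log C\}$ is of order $P$. This contradicts (20), since $\bar s$ is continuous in $R\in[0,\infty]$.
3. $R\to0$.

In the third case, sum (14) over an orthonormal basis and use (13). This gives $1-Q_{cc}\le\lambda+2R$ for every $c$, so $\mathrm{CE}=O(1)$. By (12),
$$\lambda m\le\operatorname{Ave}_c\operatorname{Ent}(Q_{c\cdot})\le\log2+(\lambda+2R)\log C.$$
Lemma 2(2) and $\rho(s)\le s$ give $m\ge\log C-O(1)$. Hence $m=(1+o(1))\log C$. Since $\rho'(0)=1$, we also have $P\bar s=(1+o(1))\log C$. This is again a contradiction.

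The statement about the flow now follows from Theorem 2 and $\mathcal L=\mathrm{CE}+\lambda m$. ∎
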